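\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\flag}{\mathbf{s}}

\title{A Short Proof of Perchet's Characterization of\\ Approachable Convex Sets with Partial Monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Perchet's necessary and sufficient condition for a closed convex set to be approachable in a repeated game with finitely many actions and finitely many random signals. The approaching player keeps one weight for each of finitely many linear constraints and updates these weights after each signal. A single separation argument supplies both his mixed action and the update, and a single supermartingale gives the convergence. The proof does not use calibration, internal regret or Blackwell's theorem, and the player never estimates the law of the signals.

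With Hoffman's error bound, the same argument also shows that every approachable closed convex set of such a game can be approached, in expectation, at the rate $(\ln n/n)^{1/3}$.

\bigskip

\textsl{Key Words:} Repeated Games, Approachability, Partial Monitoring, Convex Sets, Multiplicative Weights
\end{abstract}

\section*{Introduction}

Blackwell\,\cite{Blackwell} asked which sets a player can force the average payoff to approach in a repeated game with vector payoffs. He answered the question for closed convex sets when payoffs are observed. Perchet\,\cite{Perchet} extended the answer to partial monitoring, where the player sees only a random signal. In that case a closed convex set is approachable if and only if, for each class of mixed actions of the opponent that the signals cannot tell apart, one mixed action brings the expected payoff into the set against the whole class.

The difficult half is sufficiency. Perchet deduces it from the existence of internally consistent strategies with partial monitoring (Lehrer \& Solan\,\cite{LehrerSolan}, Perchet\,\cite{PerchetCalibration}). He obtains these from calibrated forecasts, which come in turn from Blackwell's theorem. Several other proofs have followed. Mannor, Perchet \& Stoltz\,\cite{MPSset} first develop approachability for set-valued payoffs. In \cite{MPSprimal} they reduce the target to an orthant and run a projection strategy on worst-case payoffs. These payoffs depend nonlinearly on the unobserved laws of the signals, so the laws are estimated on long blocks of stages and the error is controlled by a Lipschitz property. Perchet \& Quincampoix\,\cite{PerchetQuincampoix} lift the game to a Wasserstein space. Kwon \& Perchet\,\cite{KwonPerchet} obtain the optimal rate $n^{-1/3}$ for polytopes, by means of a piecewise affine decomposition and an auxiliary approachability problem.

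\medskip

The proof given here works stage by stage in the original game. We describe the target, up to $\varepsilon$, by finitely many linear constraints and give a weight to each. After each signal, weight is transferred between the constraints in such a way that the total never increases, while each weight grows in expectation at least as fast as its constraint is violated. Since the weights are bounded, no constraint can be violated on average. The transfers solve a finite system of linear inequalities, and by separation this system can be infeasible only if Perchet's condition fails. Sections \ref{sectiontransfers} and \ref{sectionproof} contain the entire proof. They rely only on the separation of convex sets, on compactness, and on the inequalities of Jensen and Markov.

\medskip

The ingredients have precedents. The reduction to linear constraints is used in \cite{MPSprimal}, the closest earlier proof, which builds on Kohlberg\,\cite{Kohlberg}. Choosing a mixed action and a function of the signal together, and analysing the choice by duality, is the \textsl{exploration by optimisation} of Lattimore \& Szepesv\'ari\,\cite{LattimoreSzepesvari} and Lattimore \& Gy\"orgy\,\cite{LattimoreGyorgy}. Lattimore\,\cite{Lattimore} applied it to Rustichini's regret and suggested approachability as a further direction. Our Lemma \ref{lemmatransfer} can be read as a linear counterpart of that method. Signal-dependent transfers confined to a half-space, combined with a compactness argument, go back to Fudenberg, Levine \& Maskin\,\cite{FLM} and Fudenberg \& Levine\,\cite{FL}. The form of the update is that of Cesa-Bianchi, Mansour \& Stoltz\,\cite{CMS}, and exponential weights were used for approachability with full monitoring by Perchet\,\cite{PerchetExp}. Our contribution is to combine these ideas into a direct proof of sufficiency. The argument for necessity is that of \cite{Perchet}, slightly shortened.

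\medskip

Section \ref{sectionrate}, which is not needed for the characterization, keeps track of the constants. It extends the rate of Kwon \& Perchet from polytopes to all approachable closed convex sets, in expectation and up to a logarithmic factor.

\section{Approachability}

We use the model and the notation of \cite{Perchet}. The action sets $I$ and $J$ and the set of signals $S$ are finite, and $\Delta(A)$ is the set of probabilities on a finite set $A$. At stage $n\geq 1$, Players 1 and 2 simultaneously pick $i_n\in I$ and $j_n\in J$. The payoff is $\rho_n=\rho(i_n,j_n)\in\R^d$, and a signal $s_n$ is drawn from $s(i_n,j_n)\in\Delta(S)$. Player\,1 learns only $s_n$, whereas Player\,2 learns everything. Strategies are therefore maps
\[
\sigma:\bigcup_{n\geq 0}(I\times S)^n\to\Delta(I)
\quad\text{and}\quad
\tau:\bigcup_{n\geq 0}(I\times S\times J)^n\to\Delta(J),
\]
and $\Prob_{\sigma,\tau}$ is the law of the resulting play. Functions on $I\times J$ are extended bilinearly to $\Delta(I)\times\Delta(J)$. We write $\overline{\rho}_n=\frac1n\sum_{m=1}^n\rho_m$, and $d_C$ for the Euclidean distance to a set $C$.

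\begin{definition}[Blackwell\,\cite{Blackwell}]\label{defapproach}
A closed set $C\subset\R^d$ is approachable by Player\,1 if, for each $\varepsilon>0$, there are a strategy $\sigma$ and an integer $N\geq 1$ such that, for all $\tau$,
\[
\sup_{n\geq N}\E_{\sigma,\tau}\left[d_C(\overline{\rho}_n)\right]\leq\varepsilon
\quad\text{and}\quad
\Prob_{\sigma,\tau}\Big(\sup_{n\geq N}d_C(\overline{\rho}_n)\geq\varepsilon\Big)\leq\varepsilon .
\]
\end{definition}

\subsection{Full monitoring case}

Suppose that the signal reveals $j_n$. Blackwell\,\cite{Blackwell} showed that a closed convex set $C$ is then approachable if and only if each $y\in\Delta(J)$ has a reply $x\in\Delta(I)$ with $\rho(x,y)\in C$. We do not use this result, which is a special case of Theorem \ref{theomain}.

\subsection{Partial monitoring case}

The \textsl{flag} of $y\in\Delta(J)$ is $\flag(y)=(s(i,y))_{i\in I}$. We view it as a vector of $\R^{I\times S}$, whose coordinates are nonnegative and add up to $|I|$. Let $\mathcal{S}=\flag(\Delta(J))$ be the set of flags. For $\mu\in\mathcal{S}$ and $x\in\Delta(I)$, let
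\[
\flag^{-1}(\mu)=\{y\in\Delta(J);\ \flag(y)=\mu\},
\qquad
P(x,\mu)=\{\rho(x,y);\ y\in\flag^{-1}(\mu)\}.
\]
The result to be proved is the following.

\begin{theorem}[Perchet\,\cite{Perchet}]\label{theomain}
Player\,1 can approach a closed convex set $C\subset\R^d$ if and only if
\begin{equation}\label{condition}
\forall\mu\in\mathcal{S},\ \exists x_\mu\in\Delta(I),\quad P(x_\mu,\mu)\subset C.
\end{equation}
\end{theorem}

The method also gives a rate.

\begin{proposition}\label{proprate}
If a closed convex set $C$ satisfies (\ref{condition}), then there are a strategy $\sigma$ and a constant $c$, the latter depending only on the game, such that
\[
\E_{\sigma,\tau}\left[d_C(\overline{\rho}_n)\right]\leq c\left(\frac{\ln n}{n}\right)^{1/3}
\quad\text{for all $\tau$ and all $n\geq2$.}
\]
\end{proposition}

\section{Transfers with partial monitoring}\label{sectiontransfers}

Let $K$ be a nonempty finite set of constraints. For each $k\in K$, a function $f^k:I\times J\to\R$ measures the violation of constraint $k$. In this section we assume that
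\begin{equation}\label{hypothesis}
\forall\mu\in\mathcal{S},\ \exists x_\mu\in\Delta(I),\ \forall k\in K,\ \forall y\in\flag^{-1}(\mu),\quad f^k(x_\mu,y)<0.
\end{equation}
We write $\E_{x,j}$ for the expectation over one stage in which the action $i$ has law $x$ and the signal $t$ has law $s(i,j)$. A \textsl{transfer} is a map $g=(g^k)_{k\in K}$ from $I\times S$ to $\R^K$. Unlike $f^k(i,j)$, the value $g(i,t)$ is known to Player\,1 at the end of the stage.

\begin{lemma}\label{lemmatransfer}
Under (\ref{hypothesis}), for each $p\in\Delta(K)$ there are $x\in\Delta(I)$ and a transfer $g$ such that
\begin{itemize}
\item[i)] $\langle p,g(i,t)\rangle<0$ for all $i\in I$ and $t\in S$;
\item[ii)] $f^k(x,j)<\E_{x,j}\left[g^k(i,t)\right]$ for all $k\in K$ and $j\in J$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof.}
For $x\in\Delta(I)$ and a family $a=(a^k)_{k\in K}$ of vectors of $\R^{I\times S}$, put $\overline{a}=\sum_k p^ka^k$ and define $u_{x,a}\in\R^{K\times J}$ by
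\[
u_{x,a}(k,j)=f^k(x,j)-\langle a^k-\overline{a},\flag(j)\rangle .
\]
We claim that some $u_{x,a}$ has only negative coordinates. Otherwise, separating the convex set of all the $u_{x,a}$ from the open negative orthant gives $z\in\Delta(K\times J)$ with $\langle z,u_{x,a}\rangle\geq0$ for all $x$ and $a$. Write $z(k,j)=q^ky^k(j)$ with $q\in\Delta(K)$ and $y^k\in\Delta(J)$, and let $\mu=\flag\big(\sum_kq^ky^k\big)\in\mathcal{S}$. Then
\begin{equation}\label{identity}
\langle z,u_{x,a}\rangle=\sum_{k}q^kf^k(x,y^k)-\sum_{k}\big\langle a^k,\,q^k\flag(y^k)-p^k\mu\big\rangle .
\end{equation}
This is bounded below in $a$, so $q^k\flag(y^k)=p^k\mu$ for every $k$. Adding up the coordinates gives $q^k=p^k$, hence $\flag(y^k)=\mu$ whenever $q^k>0$. By (\ref{hypothesis}), the quantity (\ref{identity}) is then negative at $x=x_\mu$. This contradiction proves the claim.

Take $x$ and $a$ as in the claim. The inequalities being strict, we may assume that $x$ has full support. For $\delta>0$, set
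\[
g^k(i,t)=\frac{a^k(i,t)-\overline{a}(i,t)}{x(i)}-\delta .
\]
Then $\langle p,g(i,t)\rangle=-\delta$, and $f^k(x,j)-\E_{x,j}[g^k(i,t)]=u_{x,a}(k,j)+\delta$ is negative for $\delta$ small enough. \hfill$\Box$

\begin{proposition}\label{propweights}
Under (\ref{hypothesis}), there are $\eta>0$ and a strategy $\sigma$ such that, for all $\tau$, $n$ and $k$,
\[
\E_{\sigma,\tau}\bigg[\exp\Big(\eta\sum_{m=1}^nf^k(i_m,j_m)\Big)\bigg]\leq|K| .
\]
\end{proposition}

\noindent\textbf{Proof.}
\textbf{Choice of $\eta$:} In Lemma \ref{lemmatransfer}, property i) is open in $p$ and property ii) does not involve $p$. As $\Delta(K)$ is compact, finitely many pairs $(x,g)$ serve for all $p$. For each of these pairs and each $(k,j)$, the function
\[
\eta\mapsto\E_{x,j}\bigg[\frac{e^{\eta f^k(i,j)}}{1+\eta g^k(i,t)}\bigg]
\]
equals $1$ at $\eta=0$, and its derivative there is negative by ii). We can thus fix one small $\eta>0$, and attach a pair $(x,g)$ to each $p\in\Delta(K)$, so that for all $i$, $t$, $k$ and $j$,
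\begin{equation}\label{onestage}
\langle p,g(i,t)\rangle\leq0,\qquad
1+\eta g^k(i,t)>0,\qquad
\E_{x,j}\bigg[\frac{e^{\eta f^k}}{1+\eta g^k}\bigg]\leq1 .
\end{equation}

\textbf{The strategy:} Start from the weights $w_0^k=1$, $k\in K$. At stage $n$, let $(x_n,g_n)$ be the pair attached to the probability proportional to $w_{n-1}$. Player\,1 draws $i_n$ from $x_n$, observes $s_n$, and sets
\[
w_n^k=w_{n-1}^k\big(1+\eta g_n^k(i_n,s_n)\big).
\]
By the first two inequalities in (\ref{onestage}), the sum of the weights never increases and the weights stay positive. Hence $0<w_n^k\leq|K|$. Given the first $n-1$ stages and $j_n$, the pair $(i_n,s_n)$ is distributed as under $\E_{x_n,j_n}$. So the third inequality says that, whatever $\tau$ is,
\[
M_n^k=\frac{1}{w_n^k}\exp\Big(\eta\sum_{m=1}^nf^k(i_m,j_m)\Big)
\]
is a supermartingale. Therefore $\E_{\sigma,\tau}[w_n^kM_n^k]\leq|K|\,M_0^k=|K|$. \hfill$\Box$

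\section{Proof of the main result}

\subsection{Proof of Theorem \ref{theomain}}\label{sectionproof}

The empty set is not approachable and does not satisfy (\ref{condition}), so we assume that $C\neq\emptyset$. Let $R$ be the convex hull of $\rho(I\times J)$.

\medskip

\textbf{Sufficiency:} Fix $\varepsilon>0$. Each point of $R$ has a neighborhood on which the convex function $d_C$ is within $\varepsilon$ of an affine function that supports it at that point. Since $R$ is compact, there is a finite family of affine functions $(\varphi^k)_{k\in K}$ such that
\[
\varphi^k\leq d_C\ \text{ on }\R^d
\qquad\text{and}\qquad
d_C\leq\max_k\varphi^k+\varepsilon\ \text{ on }R .
\]
Put $f^k(i,j)=\varphi^k(\rho(i,j))-\varepsilon$. As $\varphi^k\leq0$ on $C$, condition (\ref{condition}) implies (\ref{hypothesis}). Let $\eta$ and $\sigma$ be given by Proposition \ref{propweights}. On every play,
\[
n\big(d_C(\overline{\rho}_n)-2\varepsilon\big)\leq\max_k\sum_{m=1}^nf^k(i_m,j_m).
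\]
Bounding a maximum of exponentials by their sum, we get for all $\tau$ and $n$
\begin{equation}\label{moment}
\E_{\sigma,\tau}\Big[e^{\eta n\left(d_C(\overline{\rho}_n)-2\varepsilon\right)}\Big]\leq|K|^2 .
\end{equation}
The inequalities of Jensen and Markov turn this into
\[
\E_{\sigma,\tau}\left[d_C(\overline{\rho}_n)\right]\leq2\varepsilon+\frac{2\ln|K|}{\eta n}
\]
and
\[
\Prob_{\sigma,\tau}\big(\exists n\geq N,\ d_C(\overline{\rho}_n)\geq3\varepsilon\big)\leq|K|^2\sum_{n\geq N}e^{-\eta\varepsilon n}.
\]
Neither bound depends on $\tau$. For $N$ large, both requirements of Definition \ref{defapproach} therefore hold with $4\varepsilon$ in place of $\varepsilon$, and $C$ is approachable.

\medskip

\textbf{Necessity:} Let $C$ be approachable and fix $\mu\in\mathcal{S}$. Given $\varepsilon>0$, take $\sigma$ and $N$ from Definition \ref{defapproach}. Let Player\,2 draw his action from the same $y\in\flag^{-1}(\mu)$ at every stage, independently of the past. The law of the actions and signals of Player\,1 then depends on $y$ only through $\mu$. So the expected empirical distribution $x_\varepsilon\in\Delta(I)$ of $i_1,\dots,i_N$ is the same for all such $y$. Since $j_m$ is independent of $i_m$, we have $\E_{\sigma,y}[\overline{\rho}_N]=\rho(x_\varepsilon,y)$, and Jensen's inequality gives
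\[
d_C\big(\rho(x_\varepsilon,y)\big)\leq\E_{\sigma,y}\left[d_C(\overline{\rho}_N)\right]\leq\varepsilon
\qquad\text{for all }y\in\flag^{-1}(\mu).
\]
As $C$ is closed, any cluster point $x_\mu$ of $x_\varepsilon$ as $\varepsilon\to0$ satisfies $P(x_\mu,\mu)\subset C$. \hfill$\Box$

\subsection{Remarks on the proof}

\begin{remark}
The strategy never computes a flag. The flag $\mu$ appears only in the refutation of a separating vector. That vector is a family $(y^k)$ of mixed actions, one aimed at each constraint, which all generate the same flag. It is thus a non-revealing profile in the sense of Aumann \& Maschler\,\cite{AumannMaschler} and Kohlberg\,\cite{Kohlberg}, with constraints in the role of states. The flags are exactly equal, which is why no continuity property of $\mu\mapsto P(x,\mu)$ is needed.
\end{remark}

\begin{remark}
With full monitoring, the minmax theorem provides $x$ such that $\sum_kp^kf^k(x,j)<0$ for all $j$, and one may take $g^k(i,j)=f^k(x,j)+\delta$ with $\delta>0$ small. So Lemma \ref{lemmatransfer} takes the place of the minmax step in Blackwell's proof, and nothing else in the proof of sufficiency depends on the signalling structure.
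\end{remark}

\section{Rate of convergence, with partial monitoring}\label{sectionrate}

Compactness gave no control on $|K|$ or $\eta$. To obtain it we use Hoffman's error bound\,\cite{Hoffman}: the distance from a point to the solution set of a feasible finite system of linear inequalities is at most a constant times the norm of the violation, and the constant does not depend on the right-hand side. In our setting this gives $\kappa\geq1$, depending only on $s$, such that
\begin{equation}\label{hoffman}
\min_{y'\in\flag^{-1}(\mu)}\|y-y'\|_1\leq\kappa\,\|\flag(y)-\mu\|_1
\qquad\text{for all }y\in\Delta(J),\ \mu\in\mathcal{S}.
\end{equation}

\medskip

\noindent\textbf{Proof of Proposition \ref{proprate}.}
Rescale the payoffs so that $R$ has diameter at most $1$. Replace $C$ by $C\cap R$, which preserves (\ref{condition}) and can only increase $d_C$. Fix $\gamma\in(0,1]$.

\medskip

\textbf{The constraints:} Let $(v^k)_{k\in K}$ be a $\gamma$-net of the unit ball of $\R^d$, contained in that ball, with $|K|\leq(3/\gamma)^d$. Define the affine functions $\varphi^k(\omega)=\min_{\omega'\in C}\langle v^k,\omega-\omega'\rangle$, and let $f^k=\varphi^k\circ\rho$. Then $|f^k|\leq1$, and $f^k(x_\mu,\cdot)\leq0$ on $\flag^{-1}(\mu)$. Since $d_C(\omega)=\max_{\|v\|\leq1}\min_{\omega'\in C}\langle v,\omega-\omega'\rangle$, we also have $d_C\leq\max_k\varphi^k+\gamma$ on $R$.

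\medskip

\textbf{Bounded transfers:} Fix $p\in\Delta(K)$. With the notation of the proof of Lemma \ref{lemmatransfer}, we claim that $u_{x,a}\leq0$ for some $x$ and some $a$ with $\max_k\|a^k\|_\infty\leq2\kappa$. These vectors $u_{x,a}$ form a compact convex set. If the claim failed, strict separation would give $z\in\Delta(K\times J)$ for which (\ref{identity}) is positive for all such $x$ and $a$. Let $D^k=q^k\flag(y^k)-p^k\mu$, whose coordinates add up to $|I|(q^k-p^k)$. By (\ref{hoffman}),
\begin{align*}
q^kf^k(x_\mu,y^k)&\leq\kappa\,q^k\|\flag(y^k)-\mu\|_1\\
&\leq\kappa\big(\|D^k\|_1+|I|\,|q^k-p^k|\big)\leq2\kappa\|D^k\|_1 .
\end{align*}
So (\ref{identity}) is nonpositive at $x=x_\mu$ and $a^k=2\kappa\,\mathrm{sign}(D^k)$. This proves the claim.

Now mix $x$ with the uniform distribution on $I$, giving the latter the weight $\gamma$. This raises each coordinate of $u_{x,a}$ by at most $2\gamma$. Define $g$ from the new $x$ as in Lemma \ref{lemmatransfer}, with $\delta=0$, and let $b=4\kappa|I|$. Then
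\[
\langle p,g\rangle=0,\qquad
\E_{x,j}[f^k-g^k]\leq2\gamma,\qquad
|g^k|\leq b/\gamma,\qquad
\E_{x,j}\big[|g^k|\big]\leq b,
\]
and the last two bounds give $\E_{x,j}[(g^k)^2]\leq b^2/\gamma$.

\medskip

\textbf{Choice of $\eta$:} For $|\alpha|,|\beta|\leq1/2$, the inequality $e^\alpha\leq1+\alpha+\alpha^2$ yields
\[
\frac{e^\alpha}{1+\beta}\leq1+\alpha-\beta+\frac{\alpha^2-\alpha\beta+\beta^2}{1+\beta}\leq1+\alpha-\beta+3(\alpha^2+\beta^2).
\]
Take $\eta=\gamma^2/(6b^2)$, $\alpha=\eta f^k$ and $\beta=\eta g^k$. We obtain
\[
\E_{x,j}\bigg[\frac{e^{\eta f^k}}{1+\eta g^k}\bigg]\leq1+2\eta\gamma+\frac{6\eta^2b^2}{\gamma}=1+3\eta\gamma\leq e^{3\eta\gamma}.
\]
Thus (\ref{onestage}) holds for the functions $f^k-3\gamma$. The second part of the proof of Proposition \ref{propweights} uses nothing else, so the corresponding strategy $\sigma_\gamma$ satisfies (\ref{moment}) with $4\gamma$ in place of $2\varepsilon$. By Jensen's inequality, for all $\tau$ and $n$,
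\begin{equation}\label{explicit}
n\,\E_{\sigma_\gamma,\tau}\left[d_C(\overline{\rho}_n)\right]\leq4\gamma n+\frac{12\,b^2d\,\ln(3/\gamma)}{\gamma^2}.
\end{equation}

\textbf{Doubling trick:} Let $\sigma$ play in successive blocks of lengths $2^r$, $r\geq1$, starting $\sigma_\gamma$ afresh in block $r$ with $\gamma=(r2^{-r})^{1/3}$. The bound (\ref{explicit}) applies, conditionally on the past, to any initial segment of block $r$, and its right-hand side is then $O(r^{1/3}2^{2r/3})$. The first $n$ stages meet only blocks with $2^r\leq n+1$. By convexity of $d_C$, the quantity $n\,\E_{\sigma,\tau}[d_C(\overline{\rho}_n)]$ is at most the sum of the bounds for these blocks, which is $O\big(n^{2/3}(\ln n)^{1/3}\big)$. \hfill$\Box$

\begin{remark}
The exponent does not depend on $d$, but the number of weights is exponential in $d$. We make no claim about computational efficiency, and we do not decide whether the logarithmic factor is needed.
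\end{remark}

\end{document}
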